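# The Evidence of Bayesian Neural Networks at Proportional Width on Arbitrary Data, with Applications to Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When width and sample size grow together, a Bayesian neural network departs from its infinite-width Gaussian process. For nonlinear networks on a given training set, the available descriptions of this regime, kernel rescaling and kernel adaptation, are heuristic. We determine the log-evidence of one-hidden-layer networks to leading order. It is the maximum, over the law of a single hidden unit, of an entropy term, a data-fit term, and a log-determinant. The formula holds at every ratio of sample size to width, for every Lipschitz activation, and for arbitrary inputs in the unit ball of any dimension. The main restriction is a bound on the output of each unit. The posterior law of a unit solves the associated self-consistency equation. As an application, we solve single-index regression when sample size and width are quadratic in the dimension. The limit is a Lasso problem over neurons, and the network outperforms its kernel exactly beyond an explicit threshold.

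## 1 Introduction

Bayesian neural networks allow learning to be studied without reference to an optimizer. Their behavior is encoded in the evidence, the normalizing constant of the posterior. If the width $N$ diverges at fixed sample size $n$, the network becomes a Gaussian process and learns no features [1]. In the proportional regime $n\asymp N$, the posterior can change the law of every hidden unit by an amount of order one.

Two descriptions of this regime are in use. Kernel renormalization multiplies the infinite-width kernel by a scalar [2, 3]. Kernel adaptation lets the hidden units develop preferred directions [4, 5, 6]. Both rest on uncontrolled approximations for nonlinear networks, and an asymptotically exact theory for a given training set has remained open. The difficulty is greatest when the input Gram matrix has diverging eigenvalues. This happens whenever $n$ is much larger than the input dimension $d$, and whenever the inputs share a common component.

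We solve this problem for one hidden layer and units of bounded output. First, we prove a variational formula for the log-evidence, with error $o(N)$ uniformly over training sets. No randomness, spectral bound, or teacher model is assumed.

Second, we show that the posterior is a mixture of states that nearly maximize the functional. In each state the law of a unit satisfies a self-consistency equation. The kernel is a scalar multiple of the prior kernel, in normalized trace norm, whenever the input Gram matrix has norm $o(n)$. Even then the predictor need not be a kernel predictor.

Third, we evaluate the formula for a single-index target with $n\asymp N\asymp d^2$. Kernel renormalization gives the correct evidence up to an explicit critical value of $n/(d\sqrt N)$ and fails beyond it. At the same value, the posterior mean begins to correlate with the nonlinear part of the target.

We also treat unbounded priors, including the standard Gaussian one. There the formula integrates out all but an arbitrarily small fraction of the units.

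## 2 Background

We discuss the physical theories of the proportional regime, the rigorous results known so far, and the probabilistic methods closest to ours.

### 2.1 Kernel Renormalization and Kernel Adaptation

Li and Sompolinsky [2] derived kernel renormalization for linear networks. Pacelli et al. [3] proposed the following log-evidence for one nonlinear hidden layer with centered activation and infinite-width kernel matrix $K$:

$$
\max_q\Big\{-N\Lambda(q)-\tfrac12y^\top(I+qK)^{-1}y-\tfrac12\log\det(I+qK)\Big\}.\tag{1}
$$

Here $\Lambda$ is the Cramér rate function of a squared readout weight, which is $(q-1-\log q)/2$ for their Gaussian prior. They conjecture that (1) is exact and support this by a Breuer–Major argument when $n=O(d)$. Baglioni et al. [7] extend the description to deep networks through an ansatz, and name an asymptotically exact theory as a goal.

Adaptive theories retain a high-dimensional order parameter [4, 5], and Rubin et al. [6] connect the two views by a loop expansion. Scaling arguments for the cost of specialized units appear in [8]. Recent experiments indicate that, under Gaussian priors, a few units condense beyond a critical load, and a two-fluid theory has been proposed for this effect [9].

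### 2.2 Rigorous Results for Bayesian Networks

Exact representations are known for linear networks [10, 11]. For nonlinear networks, the closest theorem is that of Camilli et al. [12], who prove a conjecture of Cui et al. [13]. They reduce a deep network to a linear model when the inputs are Gaussian, the labels come from a teacher drawn from the prior, and $n=o(\min(d,N)^{3/2})$. Our results concern one hidden layer but need none of these three conditions. They include regimes in which no reduction to a kernel is possible.

### 2.3 Mean-Field Formulas and High-Dimensional Limit Theorems

Nonlinear large deviation theory gives conditions under which a partition function is captured by product measures [14, 15]. Here product measures miss a term of order $N$. The correction we find has the form of the Onsager term in TAP theory [16, 17], or of the Debye–Hückel term for a gas of charges.

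Our upper bound begins with the pinning argument of [18, 19], which was applied to free energies in [20]. Our lower bound needs a Wasserstein central limit theorem in dimension proportional to the number of summands. The general bound of Zhai [21] is not small in that range. We obtain the required theorem by bounding mutual information with a Gaussian decoding metric, in the spirit of Lapidoth [22].

## 3 Method

### 3.1 Network and Evidence

Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$. Let $X$ be the matrix with these rows, and let $y\in\mathbb R^n$. The network is

$$
f(x)=\frac1{\sqrt N}\sum_{j=1}^Na_j\sigma(w_j^\top x),
$$

where $\sigma$ is a fixed Lipschitz function. A bias corresponds to a constant input coordinate. For a unit $\theta=(a,w)$, write $\phi(w)=\sigma(Xw)\in\mathbb R^n$ and $\xi(\theta)=a\phi(w)$. We assume $n\le\Gamma N$ for an arbitrary constant $\Gamma$.

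Under the base prior $\pi_0$, the vector $w$ is standard Gaussian. The weight $a$ is independent of $w$ and has a fixed symmetric law with finite fourth moment. The prior $\pi$ is $\pi_0$ conditioned on $\|\xi\|^2\le R^2N$, where the constant $R$ is large enough that this event has probability at least $1/2$. If $a$ and $\sigma$ are bounded, the conditioning is vacuous for large $R$.

The likelihood is Gaussian. Its variance is set to one by rescaling $y$ and $\sigma$. Up to the factor $(2\pi)^{-n/2}$, the evidence is

$$
Z(y)=\mathbb E_{\pi^{\otimes N}}\exp\Big(-\tfrac12\Big\|y-N^{-1/2}\sum_{j}\xi(\theta_j)\Big\|^2\Big).
$$

### 3.2 The Variational Functional

For a law $\mu$ of one unit, define its mean output and its kernel by

$$
m_\mu=\sqrt N\,\mathbb E_\mu\xi,\qquad K_\mu=\mathbb E_\mu\,\xi\xi^\top.
$$

Set

$$
\mathcal F(\mu)=-N\,\mathrm{KL}(\mu\|\pi)-\tfrac12\|y-m_\mu\|^2-\tfrac12\log\det(I+K_\mu),\qquad\Psi(y)=\sup_\mu\mathcal F(\mu).\tag{2}
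$$

Independent units with law $\mu$ would pay half the trace of their covariance in place of the last term. The log-determinant is the smaller price paid when the units cooperate to cancel their fluctuations.

## 4 Theory

The main results apply to any sum of independent units satisfying the following condition. Write $v=\xi/\sqrt N$.

**Assumption A.** We have $n\le\Gamma N$ and $\|v\|\le R$ almost surely. For every $\epsilon>0$ there are a map $p(\theta)\in\mathbb R^n$ and a matrix $\Sigma\succeq0$ such that

$$
\mathbb E_\pi\|v-p\|^2\le\epsilon,\qquad\operatorname{tr}\Sigma\le\kappa(\epsilon),\qquad\mathbb E_\pi(h^\top p)^4\le(h^\top\Sigma h)^2\quad\text{for all }h\in\mathbb R^n.
$$

Error terms are uniform over all models sharing $\Gamma$, $R$, and the function $\kappa$. For networks, the assumption places no restriction on the data.

**Lemma 1.** *The networks of Section 3.1 satisfy Assumption A with a function $\kappa$ that does not depend on $N$, $n$, $d$, or the inputs.*

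### 4.1 The Evidence on Arbitrary Data

**Theorem 1 (Variational formula).** *Under Assumption A, for every fixed $H>0$,*

$$
\sup_{y\in\mathbb R^n}\big|\max\{\log Z(y),-HN\}-\max\{\Psi(y),-HN\}\big|=o(N).
$$

*In particular, if $\mathbb E_\pi\xi=0$, as in Section 3.1, and $\|y\|^2=O(N)$, then*

$$
\log Z(y)=\Psi(y)+o(N).
$$

Appendices A.2–A.5 contain the proofs. For the lower bound, we couple blocks of units to negatively correlated Gaussian vectors while leaving the law of each block unchanged. For the upper bound, we test the posterior against a martingale built from its own innovations. Neither argument requires $h^\top\xi$ to be approximately Gaussian in any fixed direction $h$. Non-Gaussian directions are absorbed into $\mu$.

### 4.2 The Posterior Law of a Hidden Unit

Given $\mu$, define the law $\mathcal T\mu$ by

$$
\frac{d\,\mathcal T\mu}{d\pi}\propto\exp\Big(\frac{\alpha^\top\xi}{\sqrt N}-\frac{\xi^\top(I+K_\mu)^{-1}\xi}{2N}\Big),\qquad\alpha=y-m_{\mathcal T\mu}.\tag{3}
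$$

The vector $\alpha$ exists and is unique.

**Theorem 2 (Self-consistency).** *Suppose that Assumption A holds and $\log Z\ge-HN$. There is $k\le N^{1/4}$ such that the posterior law $\hat\mu$ of $\theta_{k+1}$ given $\theta_1,\dots,\theta_k$ satisfies*

$$
\mathbb E[\Psi-\mathcal F(\hat\mu)]=o(N),\qquad\mathbb E\,\mathrm{KL}(\hat\mu\|\mathcal T\hat\mu)=o(1),\qquad\mathbb E\|m_{\hat\mu}-m_{\mathcal T\hat\mu}\|^2=o(N).
$$

*The expectations are taken under the posterior.*

See Appendix A.5 for the proof. The first term in the exponent of (3) aligns a unit with the residual, as in adaptive theories. The second penalizes its leverage and is the source of renormalization.

### 4.3 When the Kernel Is Only Rescaled

Let $K=\mathbb E\,\phi(w)\phi(w)^\top$ under the Gaussian prior, and let $q_\mu=\mathbb E_\mu a^2$.

**Proposition 1.** *If $a$ and $\sigma$ are bounded and $\pi=\pi_0$, then for every $\mu$,*

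$$
\|K_\mu-q_\mu K\|_{\mathrm{tr}}\le C\|X\|_{\mathrm{op}}\sqrt{n\,(1+\mathrm{KL}(\mu\|\pi))}.
$$

The proof, in Appendix A.6, bounds the gradient of a quadratic form in the features. This device is used for random features in [23] and for quadratic features in [24].

When $\|X\|_{\mathrm{op}}^2=o(N)$ and $\|y\|^2=O(N)$, it follows that

$$
\log Z=\sup_q\Big\{-\tfrac12\log\det(I+qK)-\inf_{\mu:\,q_\mu=q}\mathcal E(\mu)\Big\}+o(N),
$$

where

$$
\mathcal E(\mu)=N\,\mathrm{KL}(\mu\|\pi)+\tfrac12\|y-m_\mu\|^2.
$$

The inner problem is convex. If $\phi(w)$ were a centered Gaussian vector, solving it would give (1).

**Why the full matrix is needed.** Take $x_i=(e_0+e_i)/\sqrt2$, $a=\pm1$, $\sigma=\tanh$, and $y=0$. Then (1) equals $\mathcal F(\pi)$. Let $\mu$ change only the law of the coordinate $w_0$, and put $V(w_0)=\operatorname{Var}(\phi_1\mid w_0)$. Then $m_\mu=0$, and $K_\mu$ is $(\mathbb E_\mu V)I$ plus a rank-one matrix. Hence

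$$
\mathcal F(\mu)=-N\,\mathrm{KL}(\mu\|\pi)-\tfrac n2\log(1+\mathbb E_\mu V)+O(\log n).
$$

Since $V$ is not constant, a small tilt gains at first order and costs at second order. Formula (1) is therefore wrong by order $N$ at every fixed ratio $n/N>0$, although no unit is large.

### 4.4 A Feature-Learning Threshold at Quadratic Sample Size

Let $a=\pm1$. Let $\sigma$ be odd and bounded, with three bounded derivatives. With $G\sim N(0,1)$, assume $c_1=\mathbb E\sigma'(G)\ne0$, and set

$$
\tilde\sigma(t)=\sigma(t)-c_1t,\qquad c_*^2=\mathbb E\tilde\sigma(G)^2,\qquad\tau=1+c_*^2.
$$

Let the $x_i$ be independent and uniform on the unit sphere. Fix a unit vector $u_*$, write $t=\sqrt d\,u_*^\top x$, and let $y_i=g(t_i)$ with $g$ odd, bounded, and continuous. Suppose that

$$
n/N\to\gamma\in(0,\infty),\qquad d\sqrt N/n\to\lambda\in(0,\infty).
$$

Inner products and norms of functions of $t$ refer to the standard Gaussian measure. For $r\in\mathbb R$ and $s>0$, define

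$$
\sigma_{r,s}(t)=\mathbb E\sigma(rt+sG),\qquad J(r,s)=\tfrac12(r^2+s^2-1)-\log s.
$$

For a finitely supported nonnegative measure $\omega$, put $h_\omega=\int\sigma_{r,s}\,d\omega$. Let $g^\perp=g-\langle g,t\rangle t$, and define

$$
\mathcal L=\inf_\omega\Big\{\frac{\|g-h_\omega\|^2}{2\tau}+\lambda\int J\,d\omega\Big\},\qquad\lambda_c=\sup_{(r,s)\ne(0,1)}\frac{\langle g^\perp,\sigma_{r,s}\rangle}{\tau J(r,s)}.\tag{4}
$$

Along minimizing sequences, $h_\omega$ converges to a unique limit $h_\lambda$. Call a function *admissible* if it is odd, bounded, continuous, and orthogonal to $t$. Let $\bar f^\perp$ be the posterior mean predictor with its linear component on the sphere removed.

**Theorem 3 (Lasso limit and threshold).** *In probability, for every admissible $\chi$,*

$$
\frac1n\log Z\to-\frac12\log\tau-\mathcal L,\qquad\mathbb E_x\big[\chi(t)\bar f^\perp(x)\big]\to\langle\chi,h_\lambda\rangle.
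$$

*The constant $\lambda_c$ is finite. If $\lambda\ge\lambda_c$, then $h_\lambda$ is linear and (1) is correct up to $o(n)$. If $\lambda<\lambda_c$, then $\langle g^\perp,h_\lambda\rangle>0$ and $\log Z$ exceeds (1) by order $n$.*

Appendix A.7 gives the proof. We have $\lambda_c>0$, for example, when $g=\sigma$. Problem (4) is a convex neural network in the sense of [25], with a penalty determined by the prior. In the optimal law, a fraction of order $N^{-1/2}$ of the units specializes to $u_*$, at an entropy cost of $dJ$ each. The remaining units partly memorize the residual, which raises the effective noise variance from $1$ to $\tau$.

### 4.5 Unbounded Priors

Let $Z_0$ be the evidence under $\pi_0$. Let $f_k=N^{-1/2}\sum_{j\le k}\xi(\theta_j)$ with $\theta_j\sim\pi_0$. Write $\Psi'$ for the value (2) of the other $N-k$ units under $\pi$, that is, for width $N-k$ and unit output $\sqrt{1-k/N}\,\xi$.

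**Corollary 1.** *Suppose that $\|y\|^2=O(N)$. Fix $\epsilon\in(0,1/2)$ and put $k=\lceil\epsilon N\rceil$. For every sufficiently large constant $R$ and all large $N$,*

$$
\big|\log Z_0-\log\mathbb E\,e^{\Psi'(y-f_k)}\big|\le3\epsilon\log(e/\epsilon)\,N.
$$

This is proved in Appendix A.6. It gives a rigorous form of the two-fluid picture of [9] on arbitrary data, with the bulk described by (2) in place of (1).

**Limitations.** The results concern one hidden layer and a Gaussian likelihood of fixed variance, and they give no rate of convergence. For Gaussian readouts, Corollary 1 leaves the expectation over the exceptional units unevaluated. The functional (2) need not be concave, and we make no claim that it can always be maximized efficiently.

## 5 Conclusion

At proportional width, the evidence of a one-hidden-layer network with bounded units is determined by the law of a single unit, whatever the training set. Kernel rescaling and kernel adaptation correspond to the two terms in its self-consistency equation. At quadratic sample size the formula yields an explicit limit and a sharp onset of feature learning. Deep networks on arbitrary data and non-Gaussian likelihoods are natural next questions.

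## Appendix A. Proofs and Technical Results

For a given law $\mu$, write $\bar v=v-\mathbb E_\mu v$ and $W=\operatorname{Cov}_\mu(v)$. Then $\operatorname{tr}W\le R^2$ and $NW\preceq K_\mu$.

### A.1 Background on Standard Technical Tools

**Entropy.** The Donsker–Varadhan inequality (DV) states that $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^\psi$, with equality when $\mu\propto e^\psi\pi$. For $M>1$,

$$
\mu\{d\mu/d\pi>M\}\le(\mathrm{KL}(\mu\|\pi)+1)/\log M.\tag{5}
$$

If a law $Q$ of $\ell$ units has all marginals equal to $\mu$, then

$$
\mathrm{KL}(Q\|\pi^{\otimes\ell})=\ell\,\mathrm{KL}(\mu\|\pi)+\mathrm{KL}(Q\|\mu^{\otimes\ell}).\tag{6}
$$

If $Q$ is exchangeable, the chain rule shows that the mutual informations $\iota_j=\mathrm I(\theta_j;\theta_{<j})$ satisfy

$$
\sum_j\iota_j=\mathrm{KL}(Q\|\mu^{\otimes\ell}),\qquad\iota_{j+1}-\iota_j=\mathrm I(\theta_j;\theta_{j+1}\mid\theta_{<j})\ge0.\tag{7}
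$$

**Transport.** Talagrand's inequality [26] gives $\mathcal W_2^2(\nu,N(0,C))\le2\|C\|_{\mathrm{op}}\mathrm{KL}(\nu\|N(0,C))$. By Zhai's theorem [21], a sum of $m$ i.i.d. centered vectors in $\mathbb R^r$ of norm at most $b$ is within $\mathcal W_2$-distance $5b\sqrt r(1+\log m)$ of the centered Gaussian with the same covariance.

**Determinants.** On positive semidefinite matrices, $\log\det(I+\cdot)$ is concave, monotone, subadditive, and 1-Lipschitz in trace norm. If $P$ is a projection of codimension $r$, Fischer's inequality gives

$$
\log\det(I+A)\le\log\det(I+PAP)+r\log(1+\|A\|_{\mathrm{op}}).
$$

**Moments.** If $U$ is centered and $|U|\le b$, then

$$
\mathbb Ee^U\le\exp\big(\tfrac12\mathbb EU^2+e^b\,\mathbb E|U|^3\big).\tag{8}
$$

By hypercontractivity, a polynomial $U$ of degree $D$ in Gaussian variables satisfies $\mathbb EU^4\le9^D(\mathbb EU^2)^2$.

**Drifts.** If $B$ is a standard Brownian motion and $b_s$ is a bounded adapted process, the law of $B_1+\int_0^1b_s\,ds$ has relative entropy at most $\frac12\int_0^1\mathbb E\|b_s\|^2ds$ with respect to $N(0,I)$ [27].

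### A.2 Regular Approximations

*Proof of Lemma 1.* Let $L$ be the Lipschitz constant of $\sigma$. Let $\phi^D(w)$ be the coordinatewise Hermite truncation of $\phi(w)$ to degree $D$. Since $\mathbb E\|\nabla\phi_i\|^2\le L^2$, we have $\mathbb E(\phi_i-\phi_i^D)^2\le L^2/D$.

Put $p=a\phi^D/\sqrt N$. Because $\pi\le2\pi_0$, we get $\mathbb E_\pi\|v-p\|^2\le C/D$. Each $h^\top\phi^D$ is a polynomial of degree at most $D$. The fourth-moment condition therefore holds with

$$
\Sigma=(2\cdot9^D\,\mathbb Ea^4)^{1/2}\,\mathbb E[\phi^D\phi^{D\top}]/N,
$$

whose trace is at most $C3^D$. ∎

**Lemma 2.** *For all $H,\epsilon>0$ there is $\kappa'$ with the following property. If $\mathrm{KL}(\mu\|\pi)\le H$, there are $\zeta(\theta)$ and $\Sigma\succeq0$ with $\mathbb E_\mu\zeta=0$, $\|\zeta\|\le4R$, $\operatorname{tr}\Sigma\le\kappa'$, and*

$$
\mathbb E_\mu\|\bar v-\zeta\|^2\le\epsilon,\qquad\mathbb E_\mu(h^\top\zeta)^4\le(h^\top\Sigma h)^2\quad\text{for all }h.
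$$

*Proof.* Take $p$ and $\Sigma_0$ from Assumption A with accuracy $\epsilon_0$. Set $\zeta^0=p\,\mathbf 1\{\|p\|\le2R,\ d\mu/d\pi\le M\}$. When $\|p\|>2R$, we have $\|v\|\le\|v-p\|$. Thus (5) gives

$$
\mathbb E_\mu\|v-\zeta^0\|^2\le M\epsilon_0+R^2(H+1)/\log M.
$$

Choose $M$ and then $\epsilon_0$ to make this at most $\epsilon$. Now take $\zeta=\zeta^0-\mathbb E_\mu\zeta^0$ and $\Sigma=4\sqrt M\,\Sigma_0$. ∎

### A.3 A Central Limit Theorem in Proportional Dimension

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_m$ be i.i.d. and centered, with $\|\zeta\|\le4R$ and $\mathbb E(h^\top\zeta)^4\le T^2\|h\|^4/m^2$ for some $T\ge1$. Let $Y=\sqrt\delta\,G+\sum_j\zeta_j$, where $G$ is an independent standard Gaussian vector. Then*

$$
\mathrm{KL}\big(Y\,\|\,N(0,\operatorname{Cov}Y)\big)\le C_{\delta,R}\,T^{3/2}\sqrt m.
$$

*Proof.* Put $V=\operatorname{Cov}\zeta$, $Y_j=\sqrt\delta G+\sum_{i\le j}\zeta_i$, and $C_j=\delta I+jV$. Let $D_j=\mathrm{KL}(Y_j\|N(0,C_j))$, which is the difference of the two differential entropies. The entropy of $Y_j$ exceeds that of $Y_{j-1}$ by $\mathrm I(\zeta_j;Y_j)$. By concavity of the log-determinant,

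$$
D_j-D_{j-1}\le\tfrac12\operatorname{tr}(C_{j-1}^{-1}V)-\mathrm I(\zeta_j;Y_j).
$$

Consider $\psi(\zeta,z)=\zeta^\top C_j^{-1}z-\frac12\zeta^\top C_j^{-1}\zeta$. Its mean under the joint law of $(\zeta_j,Y_j)$ is $\frac12\operatorname{tr}(C_j^{-1}V)$. For $\|h\|\le4R/\delta$, inequality (8) gives

$$
\log\mathbb Ee^{h^\top Y_j}\le\tfrac12h^\top C_jh+CT^{3/2}m^{-1/2}.
$$

Taking $h=C_j^{-1}\zeta$ shows that $\log\mathbb Ee^\psi\le CT^{3/2}m^{-1/2}$ under the product of the marginals. By DV,

$$
\mathrm I(\zeta_j;Y_j)\ge\tfrac12\operatorname{tr}(C_j^{-1}V)-CT^{3/2}m^{-1/2}.
$$

The traces telescope and $D_0=0$. Hence $D_m\le\operatorname{tr}V/(2\delta)+CT^{3/2}\sqrt m$. ∎

**Lemma 4.** *Suppose that $\mathrm{KL}(\mu\|\pi)\le H$ and $n=O(m)$. For i.i.d. units with law $\mu$,*

$$
\mathcal W_2^2\Big(\sum_{j\le m}\bar v_j,\ N(0,mW)\Big)=o(m),
$$

*uniformly in $\mu$.*

*Proof.* Fix $\epsilon,\delta>0$ and take $\zeta,\Sigma,\kappa'$ from Lemma 2. Replacing $\sum\bar v_j$ by $S=\sum\zeta_j$ costs at most $\epsilon m$ in mean square.

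Fix an integer $L\ge\kappa'/\epsilon$ and put $T_l=m^{l/(10L)}$. For some $0\le l<L$, the eigenvalues of $m\Sigma$ in $(T_l,T_{l+1}]$ sum to at most $\epsilon m$. Since $\operatorname{Cov}\zeta\preceq\Sigma$, discarding that eigenspace costs at most $\epsilon m$.

Write $T=T_l$. Let $P_-$ and $P_+$ project onto the eigenvalues below and above the discarded band. The rank of $P_+$ is $r\le\kappa'm/T_{l+1}$. Define

$$
Y=P_-S+\sqrt\delta\,G_-,\qquad U=P_+S+G_+,
$$

with independent standard Gaussian vectors $G_\pm$ in the two ranges. The added noise has mean square at most $\delta n+r$.

By data processing and the capacity of the Gaussian channel, $\mathrm I(Y;U)\le\mathrm I(P_+S;U)=O(r\log m)$. Together with Lemma 3, this gives

$$
\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y\mid U)\,\|\,N(0,\operatorname{Cov}Y)\big)=O(T^{3/2}\sqrt m+r\log m).
$$

We have $\|\operatorname{Cov}Y\|_{\mathrm{op}}\le T+\delta$. Applying Talagrand's inequality conditionally on $U$ couples $Y$ to a Gaussian vector independent of $U$, with mean square error

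$$
O(T^{5/2}\sqrt m+Tr\log m)=o(m).
$$

Zhai's theorem couples $U$ to a Gaussian vector with mean square error $O(r\log^2m)=o(m)$. Draw this second vector given $U$, independently of everything else. The two Gaussian vectors are then independent, so their sum $G'$ is a centered Gaussian vector, and

$$
\mathbb E\Big\|\sum\bar v_j-G'\Big\|^2\le C(\epsilon m+\delta n)+o(m).
$$

A jointly Gaussian pair with the same covariance as $(\sum\bar v_j,G')$ shows that the same bound holds for $\mathcal W_2^2(N(0,mW),G')$. Apply the triangle inequality and let $\epsilon,\delta\to0$. ∎

### A.4 The Lower Bound in Theorem 1

Fix $\mu$ with $\mathrm{KL}(\mu\|\pi)\le H$. For any law $Q$ with all marginals equal to $\mu$, DV and (6) give

$$
\log Z\ge-N\,\mathrm{KL}(\mu\|\pi)-\tfrac12\|y-m_\mu\|^2-\Big[\mathrm{KL}(Q\|\mu^{\otimes N})+\tfrac12\mathbb E_Q\Big\|\sum_j\bar v_j\Big\|^2\Big].\tag{9}
$$

We construct $Q$ so that the bracket is at most $\frac12\log\det(I+K_\mu)+o(N)$.

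Fix $k\ge2$ and put $m=\lfloor N/k\rfloor$. Define jointly Gaussian vectors $G_1,\dots,G_k$, each with law $N(0,mW)$, independently along the eigenvectors of $kmW$. For an eigenvalue $c>0$, let the $k\times k$ correlation matrix have eigenvalue $s=1/(1+c)$ on the constant vector and $(k-s)/(k-1)$ on its orthogonal complement.

Along this eigenvector, $\sum_iG_i$ has variance $cs=1-s$. The relative entropy of the joint law with respect to the product of its marginals is

$$
-\tfrac12\log s-\tfrac{k-1}2\log\Big(1+\frac{1-s}{k-1}\Big)\le\tfrac12\log(1+c)-\frac{1-s}2+\frac1{4(k-1)}.
$$

Sum over eigenvectors. The total relative entropy plus $\frac12\mathbb E\|\sum_iG_i\|^2$ is then at most

$$
\tfrac12\log\det(I+K_\mu)+\frac n{4(k-1)}.\tag{10}
$$

Lemma 4 provides a Markov kernel from a vector with law $N(0,mW)$ to a block with law $\mu^{\otimes m}$. The centered sum of the block differs from that vector by $o(m)$ in mean square. Apply this kernel independently to each $G_i$. Draw the fewer than $k$ remaining units independently from $\mu$, and call the resulting law $Q$.

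All marginals of $Q$ equal $\mu$. By data processing, $\mathrm{KL}(Q\|\mu^{\otimes N})$ is at most the Gaussian relative entropy above. Also, $\sum_j\bar v_j-\sum_iG_i$ has mean square $o(N)$, while $\mathbb E\|\sum_iG_i\|^2\le n$. The bracket in (9) is therefore bounded by (10) plus $o(N)$.

Letting $k\to\infty$ after $N\to\infty$ gives $\log Z\ge\mathcal F(\mu)-o(N)$, uniformly in $\mu$ and $y$. Every $\mu$ with $\mathcal F(\mu)\ge-HN$ has $\mathrm{KL}(\mu\|\pi)\le H$, so the lower bound follows. ∎

### A.5 The Upper Bound in Theorem 1, and Theorem 2

The next lemma shows that the preceding construction is optimal among exchangeable laws with nearly independent pairs.

**Lemma 5.** *Let $Q$ be an exchangeable law of $\ell$ units with marginal $\mu$. Suppose that $\mathrm{KL}(Q\|\pi^{\otimes\ell})\le H\ell$ and $\mathrm I(\theta_1;\theta_2)\le\ell^{-1/8}$. Then, uniformly in $Q$,*

$$
\mathrm{KL}(Q\|\mu^{\otimes\ell})+\tfrac12\mathbb E_Q\Big\|\sum_j\bar v_j\Big\|^2\ge\tfrac12\log\det(I+\ell W)-o(\ell).
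$$

*Proof.* By (6) and (7), $\mathrm{KL}(\mu\|\pi)\le H$ and $\sum_j\iota_j\le H\ell$. Fix $\epsilon>0$ and take $\zeta,\Sigma$ from Lemma 2.

*Projection.* Put $T=\log^2\ell$. Let $P$ project onto the eigenvalues of $\ell\Sigma$ that are at most $T$. Its codimension is at most $\kappa'\ell/T$. By Fischer's inequality, it suffices to prove the lemma with $u=P\bar v$ and $W'=PWP$ in place of $\bar v$ and $W$. Replace $\zeta$ by $P\zeta$, so that

$$
\mathbb E_\mu\|u-\zeta\|^2\le\epsilon,\qquad\mathbb E_\mu(h^\top\zeta)^4\le T^2\|h\|^4/\ell^2.
$$

*A test martingale.* Let $\nu_j$ be the law of $\theta_j$ given $\theta_{<j}$, and let $\rho_j=d\nu_j/d\mu$. Define

$$
\tilde\zeta_j=\zeta(\theta_j)\mathbf 1\{\rho_j(\theta_j)\le T\},\qquad\eta_j=\tilde\zeta_j-\mathbb E[\tilde\zeta_j\mid\theta_{<j}],\qquad V_j=\operatorname{Cov}(\eta_j\mid\theta_{<j}).
$$

Then

$$
\mathbb E[(h^\top\tilde\zeta_j)^4\mid\theta_{<j}]\le T^3\|h\|^4/\ell^2.\tag{11}
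$$

In particular, the conditional mean of $\tilde\zeta_j$ has norm at most $T^{3/4}\ell^{-1/2}$. By (5), the truncation occurs with probability at most $(\iota_j+1)/\log T$. Hence $\sum_j\mathbb E\|\eta_j-\zeta(\theta_j)\|^2=o(\ell)$.

Put $A_i=(I+(\ell-i)W')^{-1}$ and $M_j=\sum_{i\le j}A_i\eta_i$, and write $u_j=u(\theta_j)$. Take expectations in

$$
\tfrac12\Big\|\sum_ju_j\Big\|^2\ge M_\ell^\top\sum_ju_j-\tfrac12\|M_\ell\|^2.
$$

The martingale property yields

$$
\tfrac12\mathbb E\Big\|\sum_ju_j\Big\|^2\ge\sum_j\Big(\mathbb EM_{j-1}^\top u_j+\mathbb E_\mu\zeta^\top A_ju-\tfrac12\mathbb E_\mu\zeta^\top A_j^2\zeta\Big)-o(\ell).\tag{12}
$$

*The price of correlation.* Fix $h$ with $\|h\|\le2R$. Applying (8) and (11) conditionally at each step gives

$$
\log\mathbb E\exp\Big(-h^\top M_{j-1}-\tfrac12\sum_{i<j}h^\top A_iV_iA_ih\Big)\le CT^{9/4}\ell^{-1/2}.
$$

Now apply DV to the joint law of $(\theta_{<j},\theta_j)$ against the product of its two marginals, with $h=u(\theta_j)$. We obtain

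$$
\iota_j+\mathbb EM_{j-1}^\top u_j\ge-\tfrac12\sum_{i<j}\mathbb E\,u_j^\top A_iV_iA_iu_j-o(1).\tag{13}
$$

*Decoupling pairs.* Put $\varphi_i(\theta,\theta')=\ell\,(u(\theta)^\top A_i\zeta(\theta'))^2$. For $j>i$, exchangeability shows that $\theta_j$ has law $\nu_i$ given $\theta_{<i}$. Therefore

$$
\ell\,\mathbb E\,u_j^\top A_iV_iA_iu_j\le\mathbb E\iint\varphi_i(\theta,\theta')\mathbf 1\{\rho_i(\theta')\le T\}\,\nu_i(d\theta)\nu_i(d\theta').
$$

Use $\varphi_i\le\min(\varphi_i,T^4)+\varphi_i^2/T^4$ together with (11). The right side is then at most

$$
\mathbb E_{\mu\otimes\mu}\varphi_i+T^4\Delta_i+C/T,
$$

where $\Delta_i$ is the total variation distance between $\mathbb E[\nu_i\otimes\nu_i]$ and $\mu\otimes\mu$.

Compare both of these measures with the law of $(\theta_i,\theta_{i+1})$. Pinsker's inequality and (7) give $\Delta_i\le\sqrt{\iota_{i+1}-\iota_i}+\ell^{-1/16}$. Monotonicity gives $\iota_i\le H\sqrt\ell$ for $i\le\ell-\sqrt\ell$. Use Cauchy–Schwarz on these indices and $\Delta_i\le1$ on the others. This yields $\sum_{i<\ell}\Delta_i=O(\ell^{15/16})$, and hence

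$$
\sum_{i<j}\mathbb E\,u_j^\top A_iV_iA_iu_j\le\sum_i(\ell-i)\,\mathbb E_\mu\zeta^\top A_iW'A_i\zeta+o(\ell).\tag{14}
$$

*Summation.* We have $A_i^2+(\ell-i)A_iW'A_i=A_i$ and $0\preceq A_i\preceq I$. Combining (12)–(14) gives

$$
\begin{aligned}
\sum_j\iota_j+\tfrac12\mathbb E\Big\|\sum_ju_j\Big\|^2&\ge\sum_i\mathbb E_\mu\big[\zeta^\top A_iu-\tfrac12\zeta^\top A_i\zeta\big]-o(\ell)\\
&\ge\tfrac12\sum_i\operatorname{tr}(A_iW')-\tfrac12\epsilon\ell-o(\ell).
\end{aligned}
$$

For each eigenvalue $w$ of $W'$, we have $\sum_{i=0}^{\ell-1}w/(1+iw)\ge\log(1+\ell w)$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of the upper bound.* We may assume $\log Z\ge-HN$. The posterior $\Pi$ is exchangeable and satisfies

$$
-\log Z=\mathrm{KL}(\Pi\|\pi^{\otimes N})+\tfrac12\mathbb E_\Pi\Big\|y-\sum_jv_j\Big\|^2.
$$

By (6) and (7), $\iota_j\le2H$ for $j\le N/2$. Some $k\le N^{1/4}$ therefore satisfies

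$$
\mathrm I(\theta_{k+1};\theta_{k+2}\mid\theta_{\le k})\le2HN^{-1/4}.
$$

Let $Q$ be the conditional law of the remaining $\ell=N-k$ units given $\theta_{\le k}$. It is exchangeable with marginal $\hat\mu$. Let $m'$ be the conditional mean of $\sum_{j\le N}v_j$, and center $\bar v$ under $\hat\mu$. The chain rule and (6) give

$$
-\log Z\ge\mathbb E\Big[\ell\,\mathrm{KL}(\hat\mu\|\pi)+\tfrac12\|y-m'\|^2+\mathrm{KL}(Q\|\hat\mu^{\otimes\ell})+\tfrac12\mathbb E_Q\Big\|\sum_{j>k}\bar v_j\Big\|^2\Big].
$$

Fix $\delta>0$. By Markov's inequality, Lemma 5 applies to $Q$ with constant $2H/\delta$, outside an event of probability $\delta+o(1)$. On that event its conclusion holds trivially with error $R^2N/2$. Since $\delta$ is arbitrary, the last two terms contribute at least $\frac12\mathbb E\log\det(I+\ell W)-o(N)$.

Three replacements remain, and each costs $o(N)$:

- We may replace $\ell\,\mathrm{KL}(\hat\mu\|\pi)$ by $N\,\mathrm{KL}(\hat\mu\|\pi)$, because $\mathbb E\,\mathrm{KL}(\hat\mu\|\pi)\le2H$.
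- We may replace $m'$ by $m_{\hat\mu}$, because $\|m'-m_{\hat\mu}\|\le2Rk$ and $\mathbb E\|y-m'\|^2\le2HN$.
- We may replace $\ell W$ by $K_{\hat\mu}$, because their difference is $kW$ plus a rank-one matrix of norm at most $R^2N$.

We conclude that

$$
\log Z\le\mathbb E\mathcal F(\hat\mu)+o(N)\le\Psi+o(N).\tag{15}
$$

For the last statement of Theorem 1, suppose that $\mathbb E_\pi\xi=0$. Jensen's inequality and the choice $\mu=\pi$ show that both $\log Z$ and $\Psi$ are at least $-\frac12(\|y\|^2+R^2N)$. ∎

*Proof of Theorem 2.* The first assertion follows from (15) and Theorem 1. For the others, fix $\mu$ and put $B=(I+K_\mu)^{-1}$. The equation for $\alpha$ in (3) is the stationarity condition of the strongly convex function

$$
\tfrac12\|\alpha\|^2-\alpha^\top y+N\log\mathbb E_\pi e^{\alpha^\top v-v^\top Bv/2},
$$

so it has a unique solution.

Let $\mathcal F_B$ be $\mathcal F$ with the log-determinant replaced by its tangent at $K_\mu$. By concavity, $\mathcal F_B\le\mathcal F$, with equality at $\mu$. Substituting (3) gives

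$$
N\,\mathrm{KL}(\mu\|\mathcal T\mu)+\tfrac12\|m_\mu-m_{\mathcal T\mu}\|^2=\mathcal F_B(\mathcal T\mu)-\mathcal F_B(\mu)\le\Psi-\mathcal F(\mu).
$$

Take $\mu=\hat\mu$ and average. ∎

### A.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $B$ be symmetric with $\|B\|_{\mathrm{op}}\le1$. The function $\psi(w)=\phi(w)^\top B\phi(w)-\operatorname{tr}(BK)$ is centered and has Lipschitz constant at most $L=C\|X\|_{\mathrm{op}}\sqrt n$. Gaussian concentration gives $\mathbb E_\pi e^{c\psi^2/L^2}\le2$. By DV, $\mathbb E_\mu\psi^2\le CL^2(1+\mathrm{KL}(\mu\|\pi))$. Finally, $\operatorname{tr}B(K_\mu-q_\mu K)=\mathbb E_\mu a^2\psi$. Apply Cauchy–Schwarz and take the supremum over $B$. ∎

*Proof of Corollary 1.* Jensen's inequality gives $Z_0\ge e^{-C_0N}$, with $C_0$ independent of $R$. A unit violates the bound $\|\xi\|^2\le R^2N$ with probability at most $C/R^2$. Let $Z_1$ be the evidence when the first $k$ units have prior $\pi_0$ and the others have prior $\pi$. A union bound over the positions of the violating units gives

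$$
(1-C/R^2)^NZ_1\le Z_0\le\binom NkZ_1+2^N(C/R^2)^k.
$$

For large $R$, the last term is at most $Z_0/2$ and the first factor is at least $e^{-\epsilon N}$.

Now condition on the first $k$ units and apply Theorem 1 to the labels $y-f_k$. Choose $H$ so large that $e^{-HN}$ is exponentially smaller than $Z_1$. This gives $\log Z_1=\log\mathbb Ee^{\Psi'(y-f_k)}+o(N)$. The bound $\log\binom Nk\le k\log(eN/k)$ completes the proof. ∎

### A.7 Proof of Theorem 3

Since $\sigma$ is odd, we absorb $a$ into $w$ and take $\theta=w$. Throughout, $n\asymp N\asymp d^2$. With probability tending to one, all eigenvalues of $X^\top X$ are of order $n/d$.

We use two facts about spherical harmonics.

- **(S1)** An odd, bounded, positive semidefinite, rotation-invariant kernel has operator norm $O(d^{-3})$ on functions orthogonal to the linear ones. Indeed, its trace is bounded, and the remaining odd eigenspaces have dimension at least $cd^3$.
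- **(S2)** For $l\ge3$, the Gegenbauer polynomial normalized by $P_l(1)=1$ satisfies $|P_l(c)|\le C(|c|^3+d^{-3/2})$. This follows from Laplace's formula $P_l(c)=\mathbb E(c+i\sqrt{1-c^2}\,U)^l$, where $U$ is a coordinate of a uniform point on $S^{d-2}$.

**Step 1: duality for (4).** The objective is convex in $\omega$ and strongly convex in $h_\omega$, so $h_\lambda$ exists. Put $\alpha_*=(g-h_\lambda)/\tau$, and define

$$
\mathcal A=\{\alpha\text{ odd}:\langle\alpha,\sigma_{r,s}\rangle\le\lambda J(r,s)\text{ for all }r,s\},\qquad\mathcal D(\alpha)=\langle\alpha,g\rangle-\tfrac\tau2\|\alpha\|^2.
$$

Adding a small atom to a minimizing sequence shows that $\alpha_*\in\mathcal A$. Rescaling the sequence shows that $\lambda\int J\,d\omega\to\langle\alpha_*,h_\lambda\rangle$. Thus $\mathcal L=\mathcal D(\alpha_*)$. Completing the square gives $\mathcal D\le\mathcal L$ on $\mathcal A$.

By oddness, $\sigma_{r,s}(t)=rt\,\mathbb E\sigma'(sG)+O(|rt|^3)$. Taking $s=1$ and $r\to0$ shows that $\mathcal A$ is orthogonal to $t$. The same expansion and the boundedness of $\sigma$ give

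$$
|\langle\alpha,\sigma_{r,s}\rangle|\le C\|\alpha\|\min(1,|r|^3)\le C'\|\alpha\|J(r,s)\qquad\text{whenever }\alpha\perp t.\tag{16}
$$

Hence $\lambda_c<\infty$, and $\alpha_*$ is the projection of $g^\perp/\tau$ onto the closed convex set $\mathcal A$, which contains $0$.

If $\lambda\ge\lambda_c$, then $\tau\alpha_*=g^\perp$. In that case $h_\lambda$ is linear and $\mathcal L=\|g^\perp\|^2/(2\tau)$. If $\lambda<\lambda_c$, then $\mathcal L$ is strictly smaller, and

$$
\langle g^\perp,h_\lambda\rangle\ge\|g^\perp-\tau\alpha_*\|^2>0.
$$

Shrinking $\alpha_*$ slightly and using (16), we can find admissible $\alpha$ arbitrarily close to $\alpha_*$ such that

$$
\langle\alpha,\sigma_{r,s}\rangle\le\lambda'J(r,s)\quad\text{for all }r,s\text{ and some }0<\lambda'<\lambda.\tag{17}
$$

**Step 2: kernel estimates.** Write $K=c_1^2XX^\top+\tilde K$, where $\tilde K$ is the kernel matrix of $\tilde\sigma$. Its diagonal entries equal $c_*^2$, and $|\tilde K_{ij}|\le c_*^2|x_i^\top x_j|^3$. Thus $\|\tilde K-c_*^2I\|_F=O_{\mathbb P}(\sqrt d)$. Since $XX^\top$ has rank at most $d$, we get $\log\det(I+K)=n\log\tau+o_{\mathbb P}(n)$.

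By Proposition 1, uniformly in $\mu$,

$$
\mathcal F(\mu)=-\mathcal E(\mu)-\tfrac n2\log\tau+o_{\mathbb P}(1)(n+\mathcal E(\mu)).
$$

Theorems 1 and 2 now give

$$
\log Z=-\tfrac n2\log\tau-\inf\mathcal E+o_{\mathbb P}(n),\qquad\mathbb E\,\mathcal E(\hat\mu)=\inf\mathcal E+o_{\mathbb P}(n).\tag{18}
$$

For admissible $b$, let $b_d=b-\epsilon_d\tanh$, where $\epsilon_d\to0$ is chosen so that $\mathbb E_x[b_d(t)x]=0$. Write $\mathbf b=(b_d(t_i))_{i\le n}$, and let $\beta$ be its projection onto the column space of $X$.

Conditioning on $x_i$ and using (S1) gives

$$
\mathbb E\Big(\sum_{j\ne i}\tilde K_{ij}\mathbf b_j\Big)^2=O(nd^{-3}+n^2d^{-6}).
$$

Also, $\mathbb E\|X^\top\mathbf b\|^2=O(n)$. Therefore

$$
\|\tilde K\mathbf b-c_*^2\mathbf b\|^2=o_{\mathbb P}(n),\qquad\|\beta\|^2=O_{\mathbb P}(d),\qquad\beta^\top\tilde K\beta=o_{\mathbb P}(n).\tag{19}
$$

These estimates also evaluate (1), in which $q=1$. We have

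$$
\begin{aligned}
y^\top(I+K)^{-1}y&=\max_z\big\{2z^\top y-z^\top(I+K)z\big\}\\
&=\min_{\vartheta,z}\big\{\|\vartheta\|^2+z^\top\tilde Kz+\|y-c_1X\vartheta-\tilde Kz\|^2\big\}.
\end{aligned}
$$

Insert $z=\mathbf b-\beta$ in the maximum. Insert $z=\mathbf b$ and $\vartheta=\sqrt d\,\langle g,t\rangle u_*/c_1$ in the minimum. Letting $b\to g^\perp/\tau$ shows that (1), divided by $n$, tends to $-\frac12\log\tau-\|g^\perp\|^2/(2\tau)$.

**Step 3: an upper bound on $\inf\mathcal E$.** Take $b=\alpha$ and $z=\mathbf b/\sqrt N$. Let $B$ be a Brownian motion in $\mathbb R^d$, and put

$$
\psi_s(x)=\mathbb E[\tilde\sigma'(x^\top B_1)\mid B_s],\qquad\psi=\int_0^1\psi_s\,ds,\qquad U_s=\sum_jz_j\psi_s(x_j)x_j.
$$

Let $\mu_0$ be the law of $B_1+\int_0^1U_s\,ds$. Itô's formula gives $z^\top\tilde\sigma(XB_1)=\int_0^1U_s^\top dB_s$. By the Itô isometry and the drift bound, $\mathrm{KL}(\mu_0\|\pi)\le\frac12z^\top\tilde Kz$.

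Put $\Delta_i=\sum_jz_j\psi(x_j)x_i^\top x_j$, and expand $\mathbb E_B\sigma(x_i^\top B_1+\Delta_i)$ in powers of $\Delta_i$. The terms of order zero and two vanish under the symmetry $B\mapsto-B$. The first-order term equals $(\tilde Kz)_i$, by $\mathbb E_B\Delta_i=0$ and the Itô isometry. Hence

$$
|\mathbb E_{\mu_0}\phi_i-(\tilde Kz)_i|\le C\,\mathbb E_B|\Delta_i|^3.\tag{20}
$$

Let $e=\mathbb E_x[b_d(t)\psi(x)x]$. Since $b_d\psi$ is bounded, $\|e\|\le Cd^{-1/2}$. Applying (S1) to the kernel $x^\top x'\,\mathbb E_B\psi(x)\psi(x')$ gives $\mathbb E_B\|e\|^2\le Cd^{-3}$. Thus $\mathbb E_B\|e\|^3\le Cd^{-7/2}$.

Given $B$ and $x_i$, the terms $j\ne i$ of $\Delta_i$ are independent with mean $x_i^\top e/\sqrt N$. For fixed $B$, the Marcinkiewicz–Zygmund inequality gives

$$
\|\Delta_i\|_{L^6(\mathrm{data})}\le C(d^{-1/2}+\sqrt d\,\|e\|).
$$

By Minkowski's inequality, the right side of (20) is $O(d^{-3/2})$ in $L^2(\mathrm{data})$. Since $n/d^3\to0$, estimate (19) yields

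$$
\|m_{\mu_0}-c_*^2\mathbf b\|^2=o_{\mathbb P}(n).
$$

For $\omega$ of total mass $|\omega|$, now set

$$
\mu=\Big(1-\frac{|\omega|}{\sqrt N}\Big)\mu_0+\frac1{\sqrt N}\int N(r\sqrt d\,u_*,s^2I)\,d\omega.
$$

The Gaussian indexed by $(r,s)$ has relative entropy $dJ(r,s)$, and under it $\mathbb E\phi_i=\sigma_{r,s}(t_i)$. Convexity of relative entropy and the law of large numbers give

$$
\frac{\mathcal E(\mu)}n\le\frac{c_*^2}2\|\alpha\|^2+\lambda\int J\,d\omega+\frac12\|g-h_\omega-c_*^2\alpha\|^2+o_{\mathbb P}(1).
$$

Let $\alpha\to\alpha_*$ and let $\omega$ follow a minimizing sequence. Then $\inf\mathcal E\le n\mathcal L+o_{\mathbb P}(n)$.

**Step 4: a lower bound with a source term.** Fix an admissible $\chi$ and a number $\varepsilon\in\mathbb R$. Take $b=\alpha-\varepsilon\chi$, with $\alpha$ as in (17). Let $\chi^\circ$ be $\chi(t)$ with its linear component on the sphere removed. Define

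$$
\mathcal S(\mu)=\sqrt N\,\mathbb E_\mu\mathbb E_x[\chi^\circ\sigma(w^\top x)],\qquad F(w)=\frac{\mathbf b^\top\tilde\sigma(Xw)+\varepsilon n\,\mathbb E_x[\chi^\circ\sigma(w^\top x)]}{\sqrt N},
$$

and put $F_1(w)=\beta^\top\tilde\sigma(Xw)/\sqrt N$. Since $X^\top(\mathbf b-\beta)=0$,

$$
\mathbf b^\top m_\mu+\varepsilon n\mathcal S(\mu)=N\,\mathbb E_\mu F-N\,\mathbb E_\mu F_1+\beta^\top m_\mu.
$$

By (19), the centered function $F_1$ has Lipschitz constant $O_{\mathbb P}(1)$ and variance $o_{\mathbb P}(1)$. Hence $\mathbb E_\pi e^{pF_1}\to1$ for every real $p$. By DV, $|\mathbb E_\mu F_1|\le o_{\mathbb P}(1)(1+\mathrm{KL}(\mu\|\pi))$. Also, $|\beta^\top m_\mu|\le o_{\mathbb P}(1)(n+\|y-m_\mu\|^2)$.

Combine these bounds with $\frac12\|y-m_\mu\|^2\ge\mathbf b^\top(y-m_\mu)-\frac12\|\mathbf b\|^2$ and with DV for $F$. Uniformly in $\mu$, we obtain

$$
\mathcal E(\mu)-\varepsilon n\mathcal S(\mu)\ge\mathbf b^\top y-\tfrac12\|\mathbf b\|^2-N\log\mathbb E_\pi e^F-o_{\mathbb P}(1)(n+\mathcal E(\mu)).\tag{21}
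$$

We claim that

$$
\mathbb E_\pi e^F\to\exp\big(\tfrac12\gamma c_*^2\|b\|^2\big)\quad\text{in probability}.\tag{22}
$$

Let $\bar F(w)$ be the mean of $F(w)$ over the data. Write $w=\sqrt d\,(ru_*+su')$, where $u'\perp u_*$ is a unit vector, and put $c=r/\sqrt{r^2+s^2}$. Then

$$
\bar F(w)=\frac n{\sqrt N}\,\mathbb E_x\big[(b_d+\varepsilon\chi^\circ)\,\sigma(w^\top x)\big].
$$

Thus $\bar F/d$ is bounded and converges to $\langle\alpha,\sigma_{r,s}\rangle/\lambda$, locally uniformly in $(r,s)$. Only harmonics of odd degree at least three contribute. The Funk–Hecke formula, Cauchy–Schwarz, and (S2) therefore give

$$
|\bar F|\le C(d|c|^3+d^{-1/2}).
$$

Fix $1<p<\lambda/\lambda'$. We show that $\mathbb E_\pi e^{p\bar F}$ is bounded. For small $\delta$, on $\{|c|\le\delta\}$ we have $p\bar F\le dc^2/4+o(1)$, and $\mathbb Ee^{dc^2/4}\le\sqrt2$. Under $\pi$, the pair $(r,s)$ satisfies a large deviation principle with speed $d$ and good rate function $J$. By (17) and Varadhan's upper bound, the contribution of $\{|c|\ge\delta\}$ is exponentially small.

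Now let $l\in\{1,2\}$ and draw $w_1,\dots,w_l$ independently from $\pi$. Then $\bar F(w_k)\to0$ in probability, and the vectors $u_*,w_k/\sqrt d$ are asymptotically orthonormal. Given the $w_k$, the variable $\sum_k(F-\bar F)(w_k)$ is a sum of $n$ independent centered terms. It is sub-Gaussian with variance proxy $C\sum_k(1+\|w_k\|^2/d)$, and its variance tends to $l\gamma c_*^2\|b\|^2$. The central limit theorem gives

$$
\mathbb E_{\mathrm{data}}\,e^{\sum_kF(w_k)}\to\exp\big(\tfrac l2\gamma c_*^2\|b\|^2\big)\quad\text{in probability}.
$$

The left side is at most $\prod_k\exp\{\bar F(w_k)+C(1+\|w_k\|^2/d)\}$. This is uniformly integrable by Hölder's inequality and the bound on $\mathbb E_\pi e^{p\bar F}$. The first two moments of $\mathbb E_\pi e^F$ therefore converge to those of the constant in (22), which proves the claim.

**Step 5: conclusion.** By (22), the right side of (21) equals $n\mathcal D(\alpha-\varepsilon\chi)-o_{\mathbb P}(1)(n+\mathcal E(\mu))$. Take $\varepsilon=0$ and let $\alpha\to\alpha_*$. This gives $\inf\mathcal E\ge n\mathcal L-o_{\mathbb P}(n)$. With Step 3 and (18), it proves the limit of $\log Z$. The comparison with (1) follows from Steps 1 and 2.

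Finally, take $\mu=\hat\mu$ in (21) and average over the posterior. By exchangeability, $\mathbb E\,\mathcal S(\hat\mu)=\mathbb E_x[\chi(t)\bar f^\perp(x)]$. Using (18) and letting $\alpha\to\alpha_*$, we obtain

$$
\varepsilon\,\mathbb E_x[\chi\bar f^\perp]\le\mathcal L-\mathcal D(\alpha_*-\varepsilon\chi)+o_{\mathbb P}(1)=\varepsilon\langle\chi,h_\lambda\rangle+\tfrac\tau2\varepsilon^2\|\chi\|^2+o_{\mathbb P}(1).
$$

Letting $\varepsilon\to0$ from both sides proves the limit for the predictor. ∎
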